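\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Amb}{\mathbf{A}}
\newcommand{\Wig}{\mathbf{W}}
\newcommand{\Scat}{\boldsymbol{C}}
\newcommand{\Leb}[1]{\mathcal{L}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Flat Ambiguity Functions and the Tightness of Weighted $r$--Norm Bounds for $0<r<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article examines how far Jung's bound on weighted $r$--norms of cross ambiguity functions can be improved when $0<r<2$. A pulse train and a rectangular gate show that the bound becomes asymptotically exact for every weight in $\Leb{2/(2-r)}$ as the weight is spread out by dilation. For constant scattering on a region of area $s\geq e$ the remaining relative gap is then estimated. It is at least of order $1/s$ for every Borel set and at most $5s^{-1}\ln s$ for rectangles. Hence the best bound in terms of area alone improves Jung's by a relative amount $s^{-1+o(1)}$. For convex regions the logarithm is shown to be necessary, so that $s^{-1}\ln s$ is the exact order both for rectangles and for the best convex region. For ellipses the gap is at least of order $s^{-2/3}$. The method also shows that the Wigner distribution of any one--mode quantum state has $\Leb{1}$--distance at least $1/(100s)$ from the uniform distribution on any set of area $s\geq1$.
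\end{abstract}

\section{Introduction}
The response of a filter $g\in\Leb{2}(\R)$ to a pulse $\gamma\in\Leb{2}(\R)$ that has been delayed by $\tau$ and Doppler shifted by $\nu$ is the cross ambiguity function
\begin{equation}
 \Amb_{g\gamma}(\tau,\nu)=\int\overline{g}(t)\gamma(t-\tau)e^{i2\pi\nu t}dt .
\end{equation}
With $x=(\tau,\nu)$ and $\gamma^-(t)=\gamma(-t)$, the Wigner distribution
\begin{equation}
 \Wig_{g\gamma}(\tau,\nu)=\int g(\tau+\tfrac t2)\overline{\gamma}(\tau-\tfrac t2)e^{-i2\pi\nu t}dt
\end{equation}
satisfies $|\Wig_{g\gamma}(x)|=2|\Amb_{g\gamma^-}(2x)|$. Statements on norms therefore pass from one to the other.

Waveform design for radar, sonar and wide--sense stationary uncorrelated scattering (WSSUS) channels leads to
\begin{equation}
 N_r(\Scat)=\sup_{\norm{g}_2=\norm{\gamma}_2=1}\int|\Amb_{g\gamma}(x)|^r\Scat(x)dx ,
\end{equation}
where $\Scat\geq0$ describes the scattering. For instance, $r=1$ gives the best mean amplitude at the filter output. Jung \cite{jung06} bounded $N_r(\Scat)$ by combining H\"older's inequality with Lieb's \cite{lieb}, and exhibited equality for Gaussian weights and waveforms; see also \cite{jung08}. For $0<r<2$ and constant scattering on a set $U$ of area $s\geq e$, the best form of his bound is $s^{-r/2}$. Write
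\begin{equation}
 N_r(\chi_U/s)=s^{-r/2}\,(1-\delta_r(U)) .
 \label{eq:gap}
\end{equation}
The gap $\delta_r(U)$ is exactly the room for improvement. It turns out to measure how well $|\Amb_{g\gamma}|$ can approximate $\chi_U$, which is a least squares synthesis problem in the tradition of \cite{sussman}.

Earlier work leaves a wide range for this gap. A nonzero ambiguity function cannot be supported on a set of finite measure \cite{jaming,janssen}, and its energy outside such a set can be bounded from below \cite{fg}. But Gaussians leave only the energy $e^{-s}$ outside a disc. A bound in terms of area obtained in this way can thus give at most an exponentially small gap. On the other side, Gaussian waveforms miss $s^{-r/2}$ by a constant factor. If only $\gamma$ is Gaussian, the approximation problem inside a large disc is Hedenmalm's planar zero packing problem \cite{hedenmalm}, where the squared error is conjectured to be about $0.061$ per unit area. Sums of about $s$ spectrograms with a fixed, well localized window approximate $\chi_U$ up to an error governed by the perimeter \cite{apr}, whereas here only one spectrogram is available. Sharp concentration results are known for $r=2$ with one Gaussian waveform \cite{nt}, and for auto ambiguity functions on centered discs with $r=2,4,6,\dots$ \cite{gn}. The latter work also shows, by a perturbation, that Gaussians and discs are not jointly optimal for $r=2$ and $s>6$. None of these results determines the size of \eqref{eq:gap}.

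In this article it is first shown that for $0<r<2$ Jung's bound is asymptotically exact for every dilated weight in $\Leb{2/(2-r)}$. Then, with $r_0=\min\{r,2-r\}$ and an absolute constant $c>0$, the following is proved for all $s\geq e$:
\begin{align}
 \delta_r(U)&\leq 5s^{-1}\ln s &&\text{for rectangles,}\label{eq:i1}\\
 \delta_r(U)&\geq r_0/(1200\,s) &&\text{for all Borel sets,}\label{eq:i2}\\
 \delta_r(U)&\geq c\,r_0\,s^{-1}\ln s &&\text{for all convex sets,}\label{eq:i3}\\
 \delta_r(U)&\geq c\,r_0\,s^{-2/3} &&\text{for ellipses.}\label{eq:i4}
\end{align}
This determines the smallest gap up to a constant factor among convex sets, and up to a factor of order $\ln s$ among all sets.

\section{Main Results}
The gap is first converted into an approximation error. The construction follows, and then the three converse bounds. All integrals are with respect to Lebesgue measure unless indicated, $\langle\cdot,\cdot\rangle$ is antilinear in its first argument, and $\hat f(t)=\int f(\nu)e^{-i2\pi\nu t}d\nu$. The letters $c,c',c_1,\dots$ denote positive absolute constants.

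Three standard facts \cite{folland} are used. The function $\Amb_{g\gamma}$ is continuous and vanishes at infinity. Its norm is $\norm{\Amb_{g\gamma}}_2=\norm{g}_2\norm{\gamma}_2$. Finally, there is \emph{covariance}: for every affine map $L$ of $\R^2$ with determinant one, $|\Amb_{g\gamma}|\circ L=|\Amb_{g'\gamma'}|$ for some $g',\gamma'$ with the same norms as $g,\gamma$.

The starting point is the following result from \cite{jung06}.
\begin{theorem}[P. Jung]
For $r>0$ and $p\geq\max\{1,2/r\}$,
\begin{equation}
 N_r(\Scat)\leq\Big(\frac{2}{rp}\Big)^{1/p}\norm{\Scat}_{p/(p-1)} .
 \label{eq:jung}
\end{equation}
If $r\leq2$ and $\Scat=\chi_U/s$ with $s=|U|\geq e$, the right side is smallest at $p=2/r$, where it equals $s^{-r/2}$.
\end{theorem}

From now on $0<r<2$, $r_0=\min\{r,2-r\}$ and $q=2/(2-r)$. At $p=2/r$ the right side of \eqref{eq:jung} is $\norm{\Scat}_q$.

\begin{definition}
For a nonzero weight $0\leq\Scat\in\Leb{q}(\R^2)$ and a function $0\leq F\in\Leb{2}(\R^2)$ put
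\begin{align}
 \delta_r(\Scat)&=1-N_r(\Scat)/\norm{\Scat}_q ,\\
 D(F)&=\inf_{g,\gamma\in\Leb{2}(\R)}\norm{\,|\Amb_{g\gamma}|-F}_2^2 .
\end{align}
The waveforms in the definition of $D$ are not normalized. For a Borel set of finite positive measure put $\delta_r(U)=\delta_r(\chi_U)$ and $D(U)=D(\chi_U)$.
\end{definition}

This agrees with \eqref{eq:gap}. By the triangle inequality, $\sqrt{D(F)}$ is $1$--Lipschitz in $F\in\Leb{2}$. The first lemma is a form of the stability of H\"older's inequality, cf.\ \cite{aldaz}.

\begin{lemma}\label{lem:red}
With $F=\Scat^{q/2}$,
\begin{equation}
 \frac{r_0}{2}\,\frac{D(F)}{\norm{F}_2^2}\leq\delta_r(\Scat)\leq2\,\frac{D(F)}{\norm{F}_2^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By homogeneity let $\norm{F}_2=1$. For normalized $g,\gamma$ put $u=|\Amb_{g\gamma}|$ and
\[
 \phi(y)=1-\int u^{y}F^{2-y}dx,\qquad 0<y<2 .
\]
This function is concave, and it is nonnegative by H\"older's inequality. Therefore $r_0\phi(1)\leq\phi(r)\leq2\phi(1)$. Moreover
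\[
 \min_{\beta\geq0}\norm{\beta u-F}_2^2=1-\langle u,F\rangle^2
\]
lies between $\phi(1)$ and $2\phi(1)$. The infimum of this quantity over $g,\gamma$ is $D(F)$, and that of $\phi(r)$ is $\delta_r(\Scat)$.
\end{IEEEproof}
\vspace*{.5em}

In the following construction a gate slides over a train of short pulses. Most of the time it contains exactly one of them, and $|\Amb_{g\gamma}(\tau,\cdot)|$ is then the amplitude spectrum of that pulse.

\begin{theorem}\label{thm:constr}
Let $0<r<2$.

(a) Let $0\leq\Scat\in\Leb{q}(\R^2)$ be nonzero and $\Scat_\lambda(x)=\lambda^{-2}\Scat(x/\lambda)$. Then $\delta_r(\Scat_\lambda)\to0$ as $\lambda\to\infty$.

(b) If $U$ is a rectangle of area $s\geq e$, then
\begin{equation}
 \delta_r(U)\leq\frac{16}{\pi^2}\,\frac{2+\ln s}{s}\leq\frac{5\ln s}{s}.
 \label{eq:rect}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\ell>0$. Suppose first that $F(\tau,\nu)=F_n(\nu)\geq0$ for $n\ell\leq\tau<(n+1)\ell$, with finitely many nonzero $F_n\in\Leb{2}(\R)$. Put $f_n=\hat F_n\chi_{[-\ell/2,\ell/2)}$ and
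\begin{equation}
 \overline g(t)=\sum_n f_n(t-n\ell),\qquad\gamma=\chi_{(-\ell,0]} .
 \label{eq:train}
\end{equation}
Let $B(\tau,\nu)=e^{i2\pi n\ell\nu}F_n(\nu)$ on the $n$th strip, so that $|B|=F$. Consider the following functions of $(\tau,t)$:
\begin{align*}
 B_1&=\textstyle\sum_n f_n(t-n\ell)\,\chi_{[t,t+\ell)}(\tau),\\
 B_2&=\textstyle\sum_n f_n(t-n\ell)\,\chi_{[n\ell,n\ell+\ell)}(\tau),\\
 B_3&=\textstyle\sum_n \hat F_n(t-n\ell)\,\chi_{[n\ell,n\ell+\ell)}(\tau).
\end{align*}
Here $B_1$ and $B_3$ are the Fourier transforms in $\nu$ of $\Amb_{g\gamma}$ and $B$. The terms of $B_1-B_2$ have disjoint supports in $t$, and those of $B_2-B_3$ have disjoint supports in $\tau$. Thus
\begin{align*}
 \norm{B_1-B_2}_2^2&=\sum_n\int_{|t|\leq\ell/2}2|t|\,|\hat F_n(t)|^2dt,\\
 \norm{B_2-B_3}_2^2&=\sum_n\int_{|t|>\ell/2}\ell\,|\hat F_n(t)|^2dt .
\end{align*}
Plancherel's theorem now gives
\begin{equation}
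 D(F)\leq\sum_n2\int\min\{2|t|,\ell\}\,|\hat F_n(t)|^2dt .
 \label{eq:step}
\end{equation}

(a) Let $F^\lambda(x)=\lambda^{-1}F(x/\lambda)$. For $F$ as above, \eqref{eq:step} with strip width $\lambda\ell$ yields
\[
 D(F^\lambda)\leq\sum_n2\int\min\{2|t|\lambda^{-2},\ell\}\,|\hat F_n(t)|^2dt ,
\]
which tends to zero by dominated convergence. Such $F$, with arbitrary $\ell$, are dense among the nonnegative functions in $\Leb{2}(\R^2)$. Since $F\mapsto F^\lambda$ is isometric and $\sqrt D$ is Lipschitz, $D(F^\lambda)\to0$ holds also for $F=\Scat^{q/2}$. Lemma~\ref{lem:red} gives the claim.

(b) If $F_n$ is the indicator of an interval of length $b$, then $|\hat F_n(t)|\leq\min\{b,1/(\pi|t|)\}$. With $\sigma=\max\{1,\ell b\}$, its term in \eqref{eq:step} is at most
\begin{equation}
\begin{split}
 4\int_0^\infty&\min\{2t,1\}\min\{\sigma^2,(\pi t)^{-2}\}\,dt\\
 &=\frac{8}{\pi^2}\Big(\frac32+\ln\frac{\pi\sigma}{2}\Big)\leq\frac{8}{\pi^2}(2+\ln\sigma).
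\end{split}
\label{eq:interval}
\end{equation}
By covariance take $U=[0,1)\times[-s/2,s/2]$. Then \eqref{eq:step} has one term, with $\sigma=s$, and Lemma~\ref{lem:red} gives \eqref{eq:rect}.
\end{IEEEproof}
\vspace*{.5em}

For the converse it must be shown that the passage of $|\Amb_{g\gamma}|$ from $0$ to $1$ has a cost. No modulus of continuity is available, since neither $U$ nor the waveforms have any regularity. The next lemma uses only the measure of a spectrum. Its intermediate value argument is in the spirit of \cite{gk}. For $y\in\R$ let
\[
 \eps(y)=\min\{|y|,|y-1|,\tfrac14\}.
\]
Then
\begin{align}
 |y-y'|&\leq\eps(y)+\eps(y')&&\text{if }|y-y'|\leq\tfrac14,\label{eq:eps1}\\
 \eps(u^2)&\leq\tfrac{17}{8}\min\{u,|u-1|\}&&\text{if }u\geq0.\label{eq:eps2}
\end{align}
Indeed, \eqref{eq:eps1} is clear if one term on the right is $1/4$. Otherwise $y$ and $y'$ lie within $1/4$ of the same point of $\{0,1\}$. For \eqref{eq:eps2} use $u^2\leq u$ if $u\leq1/2$, use $u+1\leq17/8$ if $|u-1|\leq1/8$, and use $\eps\leq1/4$ in the remaining case.

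\begin{lemma}\label{lem:line}
(a) Let $w(\nu)=\int k(\eta)e^{i2\pi\nu\eta}d\eta$ be real, with $k\in\Leb{1}(\R)$ and $\norm{w}_\infty>1/4$. For every $\Omega\subset\R$ of finite positive measure,
\begin{equation}
 \frac18\leq|\Omega|^{1/2}\norm{\eps(w)}_2+\int_{\R\setminus\Omega}|k| .
 \label{eq:line}
\end{equation}

(b) Let $w(\tau,\nu)=\int k_\tau(\eta)e^{i2\pi\nu\eta}d\eta$ be real, continuous and vanishing at infinity on $\R^2$. Suppose that for some $0\leq m\in\Leb{1}(\R)$, all $\tau$ and almost all $\eta$,
\begin{equation}
 |k_\tau(\eta)|^2\leq m(\tau+\eta)\,m(\tau-\eta).
 \label{eq:cs}
\end{equation}
If $P=\{\tau:\norm{w(\tau,\cdot)}_\infty>1/4\}$ is not empty, then
\begin{equation}
 \frac18\leq\sqrt2\,\norm{\eps(w)}_2+\int_{\R\setminus P}m .
 \label{eq:plane}
\end{equation}
\end{lemma}
\begin{IEEEproof}
In both parts it may be assumed that $\norm{\eps(w)}_2<\infty$.

(a) The function $w$ is uniformly continuous and vanishes at infinity. Hence $\norm{w(\cdot+t)-w}_\infty$ is continuous in $t$, is zero at $t=0$, and exceeds $1/4$ for large $t$. Choose $t$ such that $v=w(\cdot+t)-w$ has $\norm{v}_\infty=1/4$. By \eqref{eq:eps1}, $\norm{v}_2\leq2\norm{\eps(w)}_2$. Since $|\hat v|\leq2|k|$, the Cauchy--Schwarz inequality on $\Omega$ and Plancherel's theorem give
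\[
 \frac14\leq\int|\hat v|\leq|\Omega|^{1/2}\norm{v}_2+2\int_{\R\setminus\Omega}|k| .
\]

(b) The set $P$ is open and bounded, so $0<|P|<\infty$. Choose $\tau\in P$ with
\[
 \norm{\eps(w(\tau,\cdot))}_2^2\leq\norm{\eps(w)}_2^2/|P| ,
\]
and let $\Omega=(P-\tau)\cup(\tau-P)$. Then $|\Omega|\leq2|P|$. For $\eta\notin\Omega$ neither $\tau+\eta$ nor $\tau-\eta$ lies in $P$. So \eqref{eq:cs} and the Cauchy--Schwarz inequality give $\int_{\R\setminus\Omega}|k_\tau|\leq\int_{\R\setminus P}m$. On inserting this into \eqref{eq:line}, the unknown $|P|$ cancels.
\end{IEEEproof}
\vspace*{.5em}

This cancellation makes the following bound independent of the shape of $U$.

\begin{theorem}\label{thm:all}
Let $0<r<2$ and let $U\subset\R^2$ be a Borel set with $1\leq s=|U|<\infty$. Then $D(U)\geq1/600$, and for all normalized $g,\gamma$
\begin{equation}
 \frac1s\int_U|\Amb_{g\gamma}|^rdx\leq s^{-r/2}\Big(1-\frac{r_0}{1200\,s}\Big).
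 \label{eq:all}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $g,\gamma\in\Leb{2}(\R)$ be arbitrary, $w=|\Amb_{g\gamma}|^2$ and $E=\norm{\,|\Amb_{g\gamma}|-\chi_U}_2^2$. Put
\[
 H_a(y)=g(y+\tfrac a2)\gamma(y-\tfrac a2),\qquad m(a)=\norm{H_a}_2^2 .
\]
Then $m\in\Leb{1}$, and $m(\tau)=\int w(\tau,\nu)d\nu$ by Plancherel's theorem. The function $w(\tau,\cdot)$ is the inverse Fourier transform of the autocorrelation $k_\tau$ of the integrable function $h_\tau(t)=\overline g(t)\gamma(t-\tau)$. The substitution $t=y+(\tau-\eta)/2$ shows that
\begin{equation}
 k_\tau(\eta)=\int h_\tau(t+\eta)\overline{h_\tau(t)}\,dt=\langle H_{\tau+\eta},H_{\tau-\eta}\rangle .
 \label{eq:gram}
\end{equation}
Hence \eqref{eq:cs} holds.

If $P$ is empty, then $|\Amb_{g\gamma}|\leq1/2$ everywhere and $E\geq s/4$. Otherwise Lemma~\ref{lem:line}(b) applies. By \eqref{eq:eps2}, $\norm{\eps(w)}_2\leq\frac{17}{8}\sqrt E$. For $\tau\notin P$ one has $|\Amb_{g\gamma}|\leq1/2$, and so $|\Amb_{g\gamma}|\leq\big||\Amb_{g\gamma}|-\chi_U\big|$. Thus $\int_{\R\setminus P}m\leq E$, and
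\[
 \frac18\leq\frac{17\sqrt2}{8}\sqrt E+E .
\]
At $E=1/600$ the right side is less than $0.1244$. Therefore $D(U)\geq1/600$, and Lemma~\ref{lem:red} gives \eqref{eq:all}.
\end{IEEEproof}
\vspace*{.5em}

Together with Theorem~\ref{thm:constr}(b), this shows for fixed $0<r<2$ that
\begin{equation}
 \inf_{|U|=s}\delta_r(U)=s^{-1+o(1)}\qquad(s\to\infty).
\end{equation}
Identity \eqref{eq:gram} expresses the known fact that $|\Amb_{g\gamma}|^2$ is a rescaled Wigner distribution of a mixed state, see \cite{gn} and the references there. The argument extends to every quantum state, also when its Wigner distribution takes negative values.

\begin{corollary}\label{cor:wigner}
Let $\Wig=\sum_jp_j\Wig_{f_jf_j}$ with $p_j\geq0$, $\sum_jp_j=1$ and normalized $f_j\in\Leb{2}(\R)$. For every Borel set $U$ with $1\leq s=|U|<\infty$,
\begin{equation}
 \norm{\Wig-\chi_U/s}_1\geq\frac{1}{100\,s}.
\end{equation}
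\end{corollary}
\begin{IEEEproof}
Assume $\Wig\in\Leb{1}$, since otherwise there is nothing to prove. Put $w(\tau,\nu)=s\Wig(\tau,\nu/2)$ and $U'=\{(\tau,2\nu):(\tau,\nu)\in U\}$. The series for $\Wig$ converges uniformly, and $w$ satisfies the assumptions of Lemma~\ref{lem:line}(b) with
\begin{align*}
 k_\tau(\eta)&=2s\textstyle\sum_jp_j\overline{f_j}(\tau+\eta)f_j(\tau-\eta),\\
 m&=2s\textstyle\sum_jp_j|f_j|^2 .
\end{align*}
The marginal property of integrable Wigner distributions gives $m(\tau)=\int w(\tau,\nu)d\nu$ almost everywhere. Let
\[
 J=\norm{w-\chi_{U'}}_1=2s\norm{\Wig-\chi_U/s}_1 .
\]
If $P$ is empty, then $J\geq\frac34|U'|>1$. Otherwise use $\eps(w)^2\leq\frac14|w-\chi_{U'}|$, and $|w|\leq|w-\chi_{U'}|$ for $\tau\notin P$. Then \eqref{eq:plane} gives $1/8\leq\sqrt{J/2}+J$, which forces $J>1/50$.
\end{IEEEproof}
\vspace*{.5em}

Next it is shown that no convex region, and no choice of waveforms, removes the logarithm from \eqref{eq:rect}. The reason is that at distance $\tau$ from a supporting line of $U$ a good pair of waveforms has essentially only a bandwidth of order $\tau$ at its disposal. The edge of $U$ then costs $1/\tau$ on that line.

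\begin{theorem}\label{thm:convex}
There is an absolute constant $c>0$ such that for $0<r<2$ and every convex $U$ of finite area $s\geq e$,
\begin{equation}
 \delta_r(U)\geq c\,r_0\,\frac{\ln s}{s}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:red} it suffices to prove that $E=\norm{\,|\Amb_{g\gamma}|-\chi_U}_2^2\geq c_1\ln s$ for all $g,\gamma\in\Leb{2}(\R)$. By Theorem~\ref{thm:all}, $s$ may be assumed larger than a suitable absolute constant. Also assume $E\leq\ln s$, and put $t_0=s^{-1/5}$.

By covariance let the projection of $U$ on the $\tau$--axis have endpoints $0$ and $1$. Let $l(\tau)$ be the length of the section of $U$ at $\tau$, and $V(t)=\int_{-\infty}^tl$. Since $l$ is concave on $(0,1)$, the ratio $l(\tau)/\tau$ is nonincreasing there and $l(1/2)\geq s$. Consequently
\begin{equation}
\begin{aligned}
 V(\beta t)&\leq\beta^2V(t)&&(\beta\geq1,\ t>0),\\
 l(\tau)&\geq2s\tau&&(0<\tau\leq\tfrac12).
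\end{aligned}
\label{eq:concave}
\end{equation}
In particular $V(t_0)\geq st_0^2=s^{3/5}$.

Introduce the measures
\[
 d\mu_1=|g(a)|^2da,\quad d\mu_2=|\gamma(-b)|^2db,\quad\mu=\mu_1\otimes\mu_2 ,
\]
and put $G_j(t)=\mu_j((-\infty,t])$ and $M(t)=\mu\{a+b\leq t\}$. By Plancherel's theorem $M(t)$ is the energy of $\Amb_{g\gamma}$ in $\{\tau\leq t\}$. Hence $|\sqrt{M(t)}-\sqrt{V(t)}|\leq\sqrt E$, and for large $s$
\begin{equation}
 M(0)\leq E,\qquad\tfrac12V(t)\leq M(t)\leq2V(t)\quad(t\geq t_0).
 \label{eq:MV}
\end{equation}
In particular the total mass of $\mu$ is at most $2s$.

\emph{Step 1: choice of a time origin.} If two points $(a,b)$ and $(a',b')$ satisfy
\[
 |a-a'|\geq\max\{a+b,\,a'+b'\},
\]
then $a'+b\leq0$ or $a+b'\leq0$. Because $\mu$ is a product measure, such pairs have $\mu\otimes\mu$--measure at most $2\cdot M(0)\cdot2s\leq4sE$. Averaging over the points $(a',b')$ with $a'+b'\leq t_0$ yields a number $a_0$ with
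\begin{equation}
 \mu\{|a-a_0|\geq\max\{a+b,t_0\}\}\leq\frac{4sE}{M(t_0)}\leq\frac{M(t_0)}2 .
 \label{eq:origin}
\end{equation}
The last inequality holds for large $s$, as $M(t_0)^2\geq s^{6/5}/4$. A common translation of $g$ and $\gamma$ does not change $|\Amb_{g\gamma}|$, so assume $a_0=0$.

\emph{Step 2: doubling.} Let $t\geq t_0$. By \eqref{eq:origin}, at least half of the mass of $\{a+b\leq t\}$ lies where $|a|<t$, and there $b\leq2t$. With \eqref{eq:concave} and \eqref{eq:MV} it follows that
\begin{align*}
 G_1(2t)G_2(2t)&\geq M(t)/2\geq V(t)/4,\\
 G_1(4t)G_2(4t)&\leq M(8t)\leq128\,V(t).
\end{align*}
Both $G_j$ are nondecreasing. Therefore
\begin{equation}
 G_j(2t)\leq512\,G_j(t)\qquad(t\geq2t_0,\ j=1,2).
 \label{eq:doubling}
\end{equation}

\emph{Step 3: truncation.} Let $Z$ be the set of points with $a+b\geq2t_0$ and $\min\{a,b\}<-(a+b)$. On the part of $Z$ where $a<-(a+b)$, one has $a<-2t_0$ and $b<-2a$. By \eqref{eq:doubling} its measure is at most
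\[
 \int_{a<-2t_0}G_2(-2a)\,d\mu_1(a)\leq512\int G_2(-a)\,d\mu_1(a).
\]
The last integral is $M(0)\leq E$. The other part is symmetric, so $\mu(Z)\leq1024E$. For $\tau\geq2t_0$ define
\[
 T(\tau,\nu)=\int_{-\tau}^{2\tau}\overline g(t)\gamma(t-\tau)e^{i2\pi\nu t}dt .
\]
By Plancherel's theorem, with $a=t$ and $b=\tau-t$, the energy of $\Amb_{g\gamma}-T$ in $\{\tau\geq2t_0\}$ equals $\mu(Z)$. Thus $\kappa(\tau)=\int(|T|-\chi_U)^2d\nu$ satisfies
\begin{equation}
 \int_{2t_0}^{1/2}\kappa(\tau)d\tau\leq33^2E .
 \label{eq:kappa}
\end{equation}

\emph{Step 4: the cost of one line.} Let $2t_0\leq\tau\leq1/2$. If $\norm{T(\tau,\cdot)}_\infty\leq1/2$, then $\kappa(\tau)\geq l(\tau)/4\geq s\tau/2\geq1/\tau$. Otherwise apply Lemma~\ref{lem:line}(a) to $|T(\tau,\cdot)|^2$. This is the inverse Fourier transform of an integrable function supported in $\Omega=[-3\tau,3\tau]$. With \eqref{eq:eps2} it follows that $1\leq17\sqrt{6\tau\kappa(\tau)}$. In both cases $\kappa(\tau)\geq1/(1734\,\tau)$. Now \eqref{eq:kappa} gives
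\[
 33^2E\geq\frac1{1734}\ln\frac{s^{1/5}}4 ,
\]
which proves the claim for large $s$.
\end{IEEEproof}
\vspace*{.5em}

Rectangles are therefore optimal among convex regions, up to a factor depending only on $r$ in the gap. Ellipses are the optimal sets in \cite{nt}. Here their gap is larger by a power of the area, because each of the roughly $s^{1/3}$ disjoint boundary caps of unit area has its own cost.

\begin{theorem}\label{thm:ellipse}
There are absolute constants $c,c'>0$ such that for $0<r<2$ and every ellipse $U$ of area $s\geq e$,
\begin{equation}
 c\,r_0\,s^{-2/3}\leq\delta_r(U)\leq c'\Big(\frac{\ln s}{s}\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By covariance let $U$ be the centered disc of radius $R$.

For the upper bound take $\ell=\sqrt{\ln s}$ in \eqref{eq:step}, and let $F_n$ be the indicator of the section of $U$ at $\tau=n\ell$. The sections are nested and their length has total variation $4R$, so $\norm{F-\chi_U}_2^2\leq4R\ell$. At most $2R/\ell+1$ terms occur, each bounded by \eqref{eq:interval}. Hence $D(U)=O(\sqrt{s\ln s})$, and Lemma~\ref{lem:red} applies.

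For the lower bound, Theorem~\ref{thm:all} allows $R$ to be assumed large. To a smooth compactly supported $\psi$ assign the real Schwartz function
\[
 \Psi(\tau,\nu)=\int\psi(\tau+\eta)\overline\psi(\tau-\eta)e^{-i2\pi\nu\eta}d\eta .
\]
By \eqref{eq:gram}, for all $g,\gamma\in\Leb{2}(\R)$,
\begin{equation}
 \int|\Amb_{g\gamma}|^2\Psi\,dx=\frac12\Big\lVert\int\overline\psi(a)H_a\,da\Big\rVert_2^2\geq0 .
 \label{eq:positive}
\end{equation}
On the parabolic region $Q=\{\tau\geq\nu^2\}$, integration in $\nu$ gives $\int_Q\Psi=\iint\psi(a)\overline\psi(b)K(a,b)\,da\,db$, where
\[
 K(a,b)=\frac{\sin\big(\pi(a-b)\sqrt{\max\{a+b,0\}/2}\,\big)}{\pi(a-b)} .
\]
This kernel is real and symmetric and extends continuously to the diagonal. One has $K(-1,-1)=0$ and $K(-1,3/2)\neq0$. Its $2\times2$ matrix at the points $-1$ and $3/2$ therefore has a negative eigenvalue. A suitable combination $\psi$ of two narrow bumps at these points gives $\int_Q\Psi=-2$. Fix this $\psi$.

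Let $\lambda=(2R)^{1/3}$, $n_\theta=(\cos\theta,\sin\theta)$ and
\[
 L_\theta x=\big(\lambda(R-x\cdot n_\theta),\,-\lambda^{-1}x\cdot n_{\theta+\pi/2}\big).
\]
This map has determinant one and sends $U$ to $\{\nu^2+\lambda^{-4}\tau^2\leq\tau\}$. As $R\to\infty$ these sets increase to $Q$ up to a null set. So for large $R$ the functions $\Psi_\theta=\Psi\circ L_\theta$ satisfy $\int_U\Psi_\theta\leq-1$ for all $\theta$. By \eqref{eq:positive} and covariance, $\int|\Amb_{g\gamma}|^2\Psi_\theta\geq0$.

Put $\Delta=\big||\Amb_{g\gamma}|-\chi_U\big|$ and $I_\theta=\int\Delta^2|\Psi_\theta|$. Since $\big||\Amb_{g\gamma}|^2-\chi_U\big|\leq2\Delta+\Delta^2$,
\[
 1\leq\int(|\Amb_{g\gamma}|^2-\chi_U)\Psi_\theta\,dx\leq2\sqrt{\norm{\Psi}_1I_\theta}+I_\theta .
\]
Thus $I_\theta\geq c_2$ for all $\theta$. On the other hand, for every $x$,
\begin{equation}
 \int_0^{2\pi}|\Psi_\theta(x)|\,d\theta\leq c_3\lambda/R .
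 \label{eq:overlap}
\end{equation}
For $|x|\leq R/2$ this holds because the first coordinate of $L_\theta x$ is at least $\lambda R/2$. For $|x|>R/2$, the decay of $\Psi$ in its second variable bounds the integral by a constant times
\[
 \int_0^{2\pi}\frac{d\theta}{1+(R/(2\lambda))^2\sin^2\theta}\leq\frac{4\pi\lambda}{R}.
\]
Integrating $I_\theta\geq c_2$ over $\theta$ and using \eqref{eq:overlap} gives $\norm{\Delta}_2^2\geq2\pi c_2R/(c_3\lambda)$. Hence $D(U)\geq c_4s^{1/3}$, and Lemma~\ref{lem:red} completes the proof.
\end{IEEEproof}
\vspace*{.5em}

\emph{Example:} Take the WSSUS region $U=[0,\tau_d]\times[-B_d,B_d]$ considered in \cite{jung06}, now in the overspread case $s=2B_d\tau_d\geq e$. Theorems~\ref{thm:constr} and~\ref{thm:convex} give
\begin{equation}
 1-\frac{5\ln s}{s}\leq s^{r/2}N_r(\chi_U/s)\leq1-c\,r_0\frac{\ln s}{s}.
\end{equation}
The left inequality is realized, for all $0<r<2$ at once, by the normalized pair \eqref{eq:train}. It consists of a rectangular pulse of duration $\tau_d$ and the filter $\sin(2\pi B_dt)/(\pi t)$ restricted to $|t|\leq\tau_d/2$. For $r=1$ and $s=1000$, \eqref{eq:rect} shows that this pair reaches more than $98.5\%$ of Jung's bound. For Gaussian waveforms, matched or not, $|\Amb_{g\gamma}|^2$ is a Gaussian probability density. The fraction they reach at $r=1$ is therefore at most $\max_{y>0}2(1-e^{-y/2})/\sqrt y<0.91$, on any region of any area.

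\section{Conclusions}
For $0<r<2$ the bound of \cite{jung06} is asymptotically exact for every dilated weight in $\Leb{2/(2-r)}$, so on no such family can it be improved by a constant factor. For constant scattering on a region of area $s\geq e$ it can always be improved by a relative amount of order $1/s$. For convex regions it can be improved by order $s^{-1}\ln s$, and rectangles show that no more is possible. Ellipses admit an improvement of order at least $s^{-2/3}$.

Two questions are not settled here. One is whether a non--convex region can avoid the logarithm. The other is the exact exponent for ellipses, which lies between $-2/3$ and $-1/2$. The numerical constants have not been optimized.

\begin{thebibliography}{99}
\bibitem{jung06} P. Jung, ``Weighted norms of ambiguity functions and Wigner distributions,'' arXiv:cs/0601017, 2006.
\bibitem{lieb} E. H. Lieb, ``Integral bounds for radar ambiguity functions and Wigner distributions,'' \emph{J. Math. Phys.}, vol. 31, 1990.
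\bibitem{jung08} P. Jung, ``On the approximate eigenstructure of time-varying channels,'' arXiv:0803.0610, 2008.
\bibitem{sussman} S. M. Sussman, ``Least-square synthesis of radar ambiguity functions,'' \emph{IRE Trans. Inform. Theory}, vol. 8, 1962.
\bibitem{jaming} Ph. Jaming, ``Principe d'incertitude qualitatif et reconstruction de phase pour la transform\'ee de Wigner,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 327, 1998.
\bibitem{janssen} A. J. E. M. Janssen, ``Proof of a conjecture on the supports of Wigner distributions,'' \emph{J. Fourier Anal. Appl.}, vol. 4, 1998.
\bibitem{fg} C. Fern\'andez and A. Galbis, ``Annihilating sets for the short time Fourier transform,'' \emph{Adv. Math.}, vol. 224, 2010.
\bibitem{hedenmalm} H. Hedenmalm, ``Bloch functions, asymptotic variance, and geometric zero packing,'' arXiv:1602.03358, 2016.
\bibitem{apr} L. D. Abreu, J. Pereira and J. L. Romero, ``Sharp rates of convergence for accumulated spectrograms,'' arXiv:1704.02266, 2017.
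\bibitem{nt} F. Nicola and P. Tilli, ``The Faber--Krahn inequality for the short-time Fourier transform,'' \emph{Invent. Math.}, vol. 230, 2022.
\bibitem{gn} K. Gr\"ochenig and F. Nicola, ``On the concentration of the ambiguity function on centered balls,'' arXiv:2611.31326, 2026.
\bibitem{folland} G. B. Folland, \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{aldaz} J. M. Aldaz, ``A stability version of H\"older's inequality,'' \emph{J. Math. Anal. Appl.}, vol. 343, 2008.
\bibitem{gk} B. Green and S. Konyagin, ``On the Littlewood problem modulo a prime,'' \emph{Canad. J. Math.}, vol. 61, 2009.
\end{thebibliography}
\end{document}
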